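# A Short Proof of a Convergence Theorem for Split Feasibility, Equilibrium and Monotone Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oyewole, Jolaoso, Mewomo and Khan proposed a parallel algorithm for a split feasibility problem involving a generalized mixed equilibrium problem, zeroes of sums of monotone operators and fixed points of demiclosed demimetric mappings. We give a short, self-contained proof of its strong convergence in 2-uniformly convex and uniformly smooth Banach spaces. The proof comes from one identity, and needs no recursion lemma, no division into monotone and non-monotone cases, no preliminary boundedness result and no projection theory. The printed theorem needs two corrections, both used tacitly in its original proof: the split step sizes must stay away from the ends of their interval, and the forward correction must use the same operator as the preceding forward–backward step. Counterexamples show that neither can be omitted. We prove the corrected theorem in full and identify the limit.

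**Key Words:** Split feasibility problem, generalized mixed equilibrium problem, monotone operator, demimetric mapping, Halpern iteration, strong convergence, Banach space.

**Contents**

1. Introduction
2. Preliminaries
3. Main Results
4. Numerical Examples

## 1. Introduction

Let $S:E_1\to E_2$ be a bounded linear operator between Banach spaces. A split feasibility problem asks for a point of a given subset of $E_1$ whose image under $S$ lies in a given subset of $E_2$. Petrot et al. [13] studied, in Hilbert spaces, the case where these sets consist of zeroes of sums of monotone operators and of fixed points of nonexpansive mappings.

Oyewole et al. [12] passed to Banach spaces, allowed demimetric mappings and added an equilibrium constraint. Their algorithm has a split step, a forward–backward–forward step (Tseng [21], Shehu [16]), an equilibrium step and an anchoring step (Halpern [8], Kohsaka and Takahashi [10]). Their main result, [12, Theorem 3.3], asserts that it converges strongly.

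The proof in [12], like that of [16, Theorem 3.12], first shows that the iterates are bounded. It then derives a recursion from an auxiliary functional $V$ and uses the variational characterization of the generalized projection. Finally it treats two cases, one by Xu's lemma [23] and the other by the method of Maingé [11].

The most economical alternative known to us is to verify the hypotheses of the general theorem of Aoyama, Kimura and Kohsaka [2, Theorem 4.1]. This still requires a descent estimate and a closedness property for the algorithm. Moreover, the proof of that theorem uses all the tools just listed; see [2, Lemmas 2.2, 3.2, 3.4–3.7 and 4.2–4.4]. Scalar lemmas such as those in [15] and [3, Lemma 3.1] merge the two cases, but move that work into a separate result.

In this paper, we remove this machinery. The observation is that the anchoring step, read as an implicit step, satisfies an exact identity. Adding it to the estimates for the other steps gives a single inequality (Lemma 3.1). At the indices where this inequality makes little progress, it yields boundedness, vanishing residuals and the error bound all at once. At the other indices the error decreases. The iterates are therefore a Cauchy sequence, and the projection onto the solution set appears only in the conclusion.

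Several ingredients are known. The three-point identity is standard [1,7]. The closedness arguments in Lemma 3.2 are the usual ones for forward–backward methods [4] and for equilibrium problems [5,20]. Going back to the last index at which descent fails is the idea behind Maingé's lemma, and related arguments occur in hierarchical minimization [6,17]. Kohlenbach [9] used approximate nearest points in place of a projection. Our contribution is the short route through inequality (3.5).

Read literally, [12, Theorem 3.3] is false, so we must specify the statement being proved.

* **Step sizes.** The printed condition is $0<\mu_n\le\bar\mu$, for an explicit $\bar\mu$. The passage from (3.13) to (3.14) in [12] needs $\liminf\mu_n(\bar\mu-\mu_n)>0$. Example 4.1 shows that convergence can fail at either end of the interval.
* **The index $i_n$.** The printed algorithm chooses $i_n$ twice, whereas (3.5)–(3.9) of [12] use one index for both choices. Example 4.2 shows that convergence can fail if the choices are independent.

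We also follow the proof in [12] on two points of notation. The forward correction is performed in $E_1^*$, through the duality mapping, and $k$ is the smoothness constant of $E_1^*$. With this reading, Corollary 3.4 is the theorem of [12], with no further restriction.

## 2. Preliminaries

All spaces are real. Strong and weak convergence are written $\to$ and $\rightharpoonup$. For a smooth Banach space $E$, the duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Expanding both sides gives the three-point identity
$$\phi(p,x)-\phi(p,y)=\phi(y,x)+2\langle y-p,Jx-Jy\rangle. \tag{2.1}$$

Let $E$ be 2-uniformly convex and uniformly smooth. Then $E$ is reflexive, and $J$ is bijective and uniformly continuous on bounded sets. The parameter conditions of [12] are stated in terms of constants $c,k>0$ satisfying
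$$\phi(x,y)\ge\tfrac1c\|x-y\|^2,\qquad \|Jy+g\|^2\le\|y\|^2+2\langle y,g\rangle+2k^2\|g\|^2 \tag{2.2}$$
for all $x,y\in E$ and $g\in E^*$. Such constants exist in these spaces [22]. We need only one constant, namely the largest $\sigma>0$ such that
$$\phi(x,y)\ge\sigma\|x-y\|^2\qquad(x,y\in E). \tag{2.3}$$
In a Hilbert space, $\sigma=1$, and one can take $c=2k^2=1$.

A mapping $T$ of a smooth space into itself, with fixed point set $F(T)\neq\emptyset$, is *$\eta$-demimetric* [19], where $\eta<1$, if
$$2\langle x-p,J(x-Tx)\rangle\ge(1-\eta)\|x-Tx\|^2\qquad\text{for all } x \text{ and all } p\in F(T).$$
It is *demiclosed* if $x_n\rightharpoonup q$ and $x_n-Tx_n\to0$ imply $q\in F(T)$.

An operator $B:E\to E^*$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle x-y,Bx-By\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y$. It is then monotone and $1/\alpha$-Lipschitz.

Let $C\subset E$ be nonempty, closed and convex.

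**Assumption I.** The bifunction $\Theta:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

* $(I_1)$ $\Theta(x,x)=0$;
* $(I_2)$ $\Theta(x,y)+\Theta(y,x)\le0$;
* $(I_3)$ $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;
* $(I_4)$ $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Let $\Psi:C\to E^*$ be continuous and monotone, and let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Then
$$G(x,y)=\Theta(x,y)+\langle y-x,\Psi x\rangle$$
also satisfies $(I_1)$–$(I_4)$. The solution set of the generalized mixed equilibrium problem is
$$GMEP(\Theta,\Psi,\varphi)=\{x\in C:\ G(x,y)+\varphi(y)\ge\varphi(x)\ \text{ for all }y\in C\}.$$

## 3. Main Results

The following data are fixed throughout this section.

* $E_1$ is 2-uniformly convex and uniformly smooth, with duality mapping $J$ and constant $\sigma$.
* $E_2$ is smooth, strictly convex and reflexive, with duality mapping $J_2$, and $S:E_1\to E_2$ is bounded and linear.
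* $C\subset E_1$, $\Theta$, $\Psi$ and $\varphi$ are as in Section 2.
* For $1\le i\le N$, $A_i:E_1\to2^{E_1^*}$ is maximal monotone and $B_i:E_1\to E_1^*$ is $\alpha_i$-inverse strongly monotone.
* For $1\le j\le M$, $T_j:E_2\to E_2$ is $\eta_j$-demimetric and demiclosed.

Put $\alpha=\min_i\alpha_i$ and $\eta=\max_j\eta_j$, and assume that
$$\Gamma=GMEP(\Theta,\Psi,\varphi)\cap\bigcap_{i=1}^N(A_i+B_i)^{-1}(0)\cap S^{-1}\Big(\bigcap_{j=1}^MF(T_j)\Big)\neq\emptyset .$$

Given $u,x_0\in E_1$ and $s>0$, the algorithm is
$$
\begin{cases}
y_{j,n}=J^{-1}\big(Jx_n-\mu_nS^*J_2(I-T_j)Sx_n\big),\\
y_n=y_{j_n,n},\quad\text{where } j_n \text{ maximizes } \|y_{j,n}-x_n\|,\\
z_{i,n}=(J+rA_i)^{-1}(Jy_n-rB_iy_n),\\
z_n=z_{i_n,n},\quad\text{where } i_n \text{ maximizes } \|z_{i,n}-x_n\|,\\
v_n=J^{-1}\big(Jz_n-r(B_{i_n}z_n-B_{i_n}y_n)\big),\\
w_n\in C,\quad G(w_n,y)+\varphi(y)+\frac1s\langle y-w_n,Jw_n-Jv_n\rangle\ge\varphi(w_n)\quad\forall y\in C,\\
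x_{n+1}=J^{-1}\big(\beta_nJu+(1-\beta_n)Jw_n\big).
\end{cases}\tag{3.1}
$$
The points $z_{i,n}$ and $w_n$ are values of the usual resolvents [5,14,20]. Our proof applies to any sequences satisfying (3.1) and uses no results about resolvents. The parameters $\beta_n\in(0,1)$ and $\mu_n,r>0$ satisfy:

(i) $\beta_n\to0$ and $\sum_n\beta_n=\infty$;

(ii) $\liminf\mu_n>0$ and $\limsup\mu_n\|S\|^2<\sigma(1-\eta)$;

(iii) $r<\sigma\alpha$.

After discarding finitely many terms, we can fix $\delta>0$ such that
$$\delta\le\sigma-r/\alpha\qquad\text{and}\qquad \delta\le\sigma-\mu_n\|S\|^2/(1-\eta)\quad\text{for all }n. \tag{3.2}$$
Write $\gamma_n=\beta_n/(1-\beta_n)$ and
$$D_n=\|y_n-x_n\|^2+\|z_n-y_n\|^2+\|v_n-z_n\|^2+\|w_n-v_n\|^2+\|x_{n+1}-w_n\|^2 .$$

Two facts follow directly from the definitions. With $e_{j,n}=(I-T_j)Sx_n$, the demimetric inequality gives, for $p\in\Gamma$,
$$2\langle x_n-p,Jx_n-Jy_{j,n}\rangle=2\mu_n\langle Sx_n-Sp,J_2e_{j,n}\rangle\ge\mu_n(1-\eta)\|e_{j,n}\|^2. \tag{3.3}$$
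The definition of $z_{i,n}$ says that
$$f_{i,n}:=\tfrac1r(Jy_n-Jz_{i,n})+B_iz_{i,n}-B_iy_n\in(A_i+B_i)z_{i,n}. \tag{3.4}$$

Our first lemma is the inequality on which the proof rests.

**Lemma 3.1.** *For every $p\in\Gamma$ and every $n$,*
$$\phi(p,x_n)-\phi(p,x_{n+1})\ge\delta D_n+\gamma_n\big[\phi(p,x_{n+1})+\phi(x_{n+1},u)-\phi(p,u)\big]. \tag{3.5}$$

*Proof.* We apply (2.1) and (2.3) to each step of (3.1). We omit the index $n$ and write $x^+=x_{n+1}$ and $e=e_{j_n,n}$.

*From $x$ to $y$.* Write $y-p=(x-p)+(y-x)$. By (3.3) and $\|Jx-Jy\|\le\mu\|S\|\|e\|$,
$$
\begin{aligned}
\phi(p,x)-\phi(p,y)&\ge\sigma\|y-x\|^2+\mu\big[(1-\eta)\|e\|^2-2\|S\|\|y-x\|\|e\|\big]\\
&\ge\Big(\sigma-\frac{\mu\|S\|^2}{1-\eta}\Big)\|y-x\|^2\ge\delta\|y-x\|^2,
\end{aligned}
$$
where the second line follows by completing the square in $\|e\|$.

*From $y$ to $v$.* By (3.4), $Jy-Jv=rf_{i_n,n}\in r(A_{i_n}+B_{i_n})z$. Monotonicity therefore gives $\langle z-p,Jy-Jv\rangle\ge0$. Also $\|Jz-Jv\|\le(r/\alpha)\|z-y\|$. Using (2.1) twice,
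$$
\begin{aligned}
\phi(p,y)-\phi(p,v)&=\phi(z,y)+\phi(v,z)+2\langle z-p,Jy-Jv\rangle+2\langle v-z,Jz-Jv\rangle\\
&\ge\sigma\|z-y\|^2+\sigma\|v-z\|^2-2(r/\alpha)\|v-z\|\|z-y\|\\
&\ge\delta\big(\|z-y\|^2+\|v-z\|^2\big).
\end{aligned}
$$

*From $v$ to $w$.* Since $\varphi$ is proper, the inequalities defining $w$ and $p$ force $\varphi(w)$ and $\varphi(p)$ to be finite. Test the first at $p$ and the second at $w$, and add. By $(I_2)$ we get $\langle w-p,Jv-Jw\rangle\ge0$, so
$$\phi(p,v)-\phi(p,w)\ge\sigma\|w-v\|^2 .$$

*From $w$ to $x^+$.* The last line of (3.1) can be written $Jw-Jx^+=\gamma(Jx^+-Ju)$. Using (2.1) twice,
$$
\begin{aligned}
\phi(p,w)-\phi(p,x^+)&=\phi(x^+,w)+2\gamma\langle x^+-p,Jx^+-Ju\rangle\\
&=\phi(x^+,w)+\gamma\big[\phi(p,x^+)+\phi(x^+,u)-\phi(p,u)\big].
\end{aligned}
$$

Adding the four relations, and using (2.3) and $\sigma\ge\delta$, gives (3.5). $\square$

The second lemma says that small residuals lead to solutions.

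**Lemma 3.2.** *If $D_n\to0$ and $x_{n+1}\rightharpoonup q$ along a subsequence, then $q\in\Gamma$.*

*Proof.* All limits are taken along the subsequence. By the choice of $j_n$ and $i_n$, each of $y_{j,n}$, $z_{i,n}$, $v_n$, $w_n$, $x_{n+1}$ differs from $x_n$ by a sequence tending to $0$ in norm. All these sequences are therefore bounded and converge weakly to $q$. By uniform continuity, the differences of their images under $J$ tend to $0$. Fix $p\in\Gamma$.

*Fixed points.* The left side of (3.3) tends to $0$, so $e_{j,n}\to0$ by (ii). Since $Sx_n\rightharpoonup Sq$, demiclosedness gives $Sq\in F(T_j)$ for each $j$.

*Zeroes.* Fix $i$. By (3.4), $f_{i,n}\to0$. Since $f_{i,n}-B_iz_{i,n}\in A_iz_{i,n}$ and $-B_ip\in A_ip$,
$$\alpha\|B_iz_{i,n}-B_ip\|^2\le\langle z_{i,n}-p,B_iz_{i,n}-B_ip\rangle\le\langle z_{i,n}-p,f_{i,n}\rangle\to0 .$$
Thus $B_iz_{i,n}$ converges in norm, and so
$$\alpha\|B_iz_{i,n}-B_iq\|^2\le\langle z_{i,n}-q,B_iz_{i,n}-B_iq\rangle\to0 .$$
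Hence $f_{i,n}-B_iz_{i,n}\to-B_iq$. Passing to the limit in the monotonicity inequality gives $\langle q-\xi,-B_iq-\xi^*\rangle\ge0$ whenever $\xi^*\in A_i\xi$. By maximality, $-B_iq\in A_iq$.

*Equilibrium.* We have $q\in C$, because $w_n\in C$. Let $y\in C$ with $\varphi(y)<\infty$. By (3.1) and $(I_2)$,
$$G(y,w_n)+\varphi(w_n)\le\varphi(y)+o(1).$$
The left side is a convex lower semicontinuous function of $w_n$, hence weakly lower semicontinuous. Therefore
$$G(y,q)+\varphi(q)\le\varphi(y),$$
and in particular $\varphi(q)<\infty$. Applying this to $y_t=q+t(y-q)$, $0<t<1$, gives $G(y_t,q)\le t(\varphi(y)-\varphi(q))$. Hence
$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)\,t\,\big(\varphi(y)-\varphi(q)\big).$$
Divide by $t$ and let $t\downarrow0$. By $(I_3)$, $G(q,y)+\varphi(y)\ge\varphi(q)$. This inequality is trivial when $\varphi(y)=\infty$, so $q\in GMEP(\Theta,\Psi,\varphi)$. $\square$

We can now prove the convergence theorem.

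**Theorem 3.3.** *Under the standing assumptions of this section and conditions* (i)–(iii), *the sequence $\{x_n\}$ generated by* (3.1) *converges strongly to a point of $\Gamma$. This point is the unique minimizer $\Pi_\Gamma u$ of $\phi(\cdot,u)$ on $\Gamma$.*

*Proof.* Let $m=\inf_{\Gamma}\phi(\cdot,u)$. Fix $p\in\Gamma$ and $\varepsilon>0$, and put
$$a_n=\phi(p,x_n),\qquad \Lambda=\{n:\ a_n-a_{n+1}\le\varepsilon\gamma_n\}.$$
The set $\Lambda$ is infinite, because $a_n\ge0$ and $\sum\gamma_n=\infty$. For $n\in\Lambda$, dividing (3.5) by $\gamma_n$ gives
$$a_{n+1}+\phi(x_{n+1},u)+\delta D_n/\gamma_n\le\phi(p,u)+\varepsilon. \tag{3.6}$$

The three terms on the left are nonnegative, and $\gamma_n\to0$. So, along $\Lambda$, the sequence $x_{n+1}$ is bounded and $D_n\to0$. By Lemma 3.2, its weak subsequential limits lie in $\Gamma$. Since $E_1$ is reflexive and $\phi(\cdot,u)$ is weakly lower semicontinuous, it follows that $\liminf_{n\in\Lambda}\phi(x_{n+1},u)\ge m$. Then (3.6) gives
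$$\limsup_{n\in\Lambda}a_{n+1}\le\phi(p,u)-m+\varepsilon .$$

For $n\notin\Lambda$ we have $a_{n+1}<a_n$. Thus, for every large $n$, $a_{n+1}\le a_{l+1}$, where $l$ is the last element of $\Lambda$ not exceeding $n$. The same bound therefore holds for $\limsup_{n\to\infty}a_n$. Letting $\varepsilon\downarrow0$, we obtain
$$\sigma\limsup_{n\to\infty}\|x_n-p\|^2\le\phi(p,u)-m\qquad\text{for every }p\in\Gamma. \tag{3.7}$$

The right side can be made arbitrarily small, so $\{x_n\}$ is a Cauchy sequence. Its limit $q$ is also the limit of $x_{n+1}$ along $\Lambda$, so $q\in\Gamma$. By (3.6), $\phi(q,u)\le\phi(p,u)+\varepsilon$ for all $p\in\Gamma$ and $\varepsilon>0$, so $q$ is a minimizer. By (3.7), every minimizer equals $q$. $\square$

We next recover the corrected statement of [12], with its own constants.

**Corollary 3.4.** *Let $S\ne0$, let $c,k$ satisfy* (2.2) *in $E_1$, and put $\bar\mu=(1-\eta)/(2k^2\|S\|^2)$. Theorem 3.3 remains true if* (ii) *and* (iii) *are replaced by*
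$$0<\mu_n\le\bar\mu,\qquad\liminf_{n\to\infty}\mu_n(\bar\mu-\mu_n)>0,\qquad 0<r<\frac{\alpha}{k\sqrt{2c}} .$$

*Proof.* For $x,y\in E_1$ and $g\in E_1^*$, (2.2) gives
$$0\le\|x\|^2-2\langle x,Jy+g\rangle+\|Jy+g\|^2\le\phi(x,y)-2\langle x-y,g\rangle+2k^2\|g\|^2 .$$
Taking $g=J(x-y)/(2k^2)$ shows that $\sigma\ge1/(2k^2)$. Since also $\sigma\ge1/c$, we have $\sigma\ge1/(k\sqrt{2c})$. So the stated conditions imply (ii) and (iii). $\square$

Taking $\sigma=1$ gives the Hilbert space case.

**Corollary 3.5.** *In the setting of this section, let $E_1$ and $E_2$ be Hilbert spaces. If* (i) *holds, $\liminf\mu_n>0$, $\limsup\mu_n\|S\|^2<1-\eta$ and $0<r<\alpha$, then $\{x_n\}$ converges strongly to the point of $\Gamma$ nearest to $u$.*

**Remark 3.6.** The same proof covers two variants.

(a) The step sizes may approach the upper endpoint slowly. Suppose that $\delta_n=\sigma-\max\{r/\alpha,\ \mu_n\|S\|^2/(1-\eta)\}$ is positive and $\beta_n/\delta_n\to0$. This can replace the upper bound in (ii). Indeed, (3.5) holds with $\delta_n$ in place of $\delta$, and (3.6) still forces $D_n\to0$ along $\Lambda$.

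(b) The double choice of $i_n$ in [12] can be repaired in another way. Compute
$$v_{i,n}=J^{-1}\big(Jz_{i,n}-r(B_iz_{i,n}-B_iy_n)\big)$$
for every $i$, let $i_n$ maximize $\|v_{i,n}-x_n\|$, and put $z_n=z_{i_n,n}$ and $v_n=v_{i_n,n}$. Lemma 3.1 does not depend on how $i_n$ is chosen. In Lemma 3.2 we now have $v_{i,n}-x_n\to0$ for every $i$. Since $2\langle x-y,Jx-Jy\rangle=\phi(x,y)+\phi(y,x)$, (2.3) gives $\|Jx-Jy\|\ge\sigma\|x-y\|$. Hence
$$(\sigma-r/\alpha)\|z_{i,n}-y_n\|\le\|Jy_n-Jv_{i,n}\|\to0,$$
and the rest of the proof is unchanged.

## 4. Numerical Examples

The following exact computations show that the two corrections cannot be omitted. In each, the spaces are Euclidean, $S=I$, $A_i=0$, and $\Theta$, $\Psi$, $\varphi$ vanish. We take $\eta=0$, $\alpha=s=1$ and $r=1/2$. Thus $\bar\mu=1$, and $w_n$ is the metric projection $P_Cv_n$. All the printed hypotheses of [12, Theorem 3.3] hold.

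**Example 4.1 (the step sizes).** Let $E_1=E_2=C=\mathbb R$, $M=N=1$, $B_1=0$, $T_1=-I$ and $u=1$. Then $\Gamma=\{0\}$ and
$$x_{n+1}=\beta_n+(1-\beta_n)(1-2\mu_n)x_n .$$

*Case (i): the lower endpoint.* Take $\beta_n=1/(n+3)$, $\mu_n=1/(2n+4)$ and $x_0=1/2$. Then $x_{n+1}=(1+(n+1)x_n)/(n+3)$, so $x_n=1/2$ for all $n$.

*Case (ii): the upper endpoint.* Take $\mu_n=1$ and $x_0=-1$. Let $\beta_n=1/(n+2)$ for even $n$ and $\beta_n=4^{-n}$ for odd $n$. The numbers $d_n=1+(-1)^nx_n$ satisfy $d_0=0$ and
$$d_{n+1}=(1-\beta_n)d_n+\big(1-(-1)^n\big)\beta_n .$$
Hence $0\le d_n\le2\sum_{l\text{ odd}}4^{-l}=8/15$, and $|x_n|\ge7/15$ for all $n$. This is an instance of the known failure of Halpern's iteration for general nonexpansive mappings under (i) alone; see Suzuki [18].

**Example 4.2 (two independent indices).** Suppose that, after $z_n$ is chosen, $v_n$ is taken to be the point
$$v_{i,n}=z_n-r(B_iz_n-B_iy_n)$$
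farthest from $x_n$, as printed in [12]. Let $E_1=E_2=\mathbb R^2$, $M=1$, $T_1=I$, $N=2$ and $\mu_n=1/2$, and let $\{\beta_n\}$ satisfy (i). Put
$$C=\{\xi:\xi_2=3\xi_1\},\qquad H_1=\{\xi:\xi_1=-4\},\qquad H_2=\{\xi:\xi_1+\xi_2\le-2\}.$$
The operators $B_i=I-P_{H_i}$ are 1-inverse strongly monotone, and
$$\Gamma=C\cap H_1\cap H_2=\{(-4,-12)\}.$$

Take $u=x_0=0$. Then $y_0=0$ and
$$z_{1,0}=(-2,0),\qquad z_{2,0}=(-\tfrac12,-\tfrac12),$$
so $z_0=(-2,0)$. Next,
$$v_{1,0}=(-1,0),\qquad v_{2,0}=(-\tfrac32,\tfrac12),$$
so $v_0=(-\tfrac32,\tfrac12)$. This vector is orthogonal to $C$, whence $w_0=0$ and $x_1=0$. By induction, $x_n=0\notin\Gamma$ for all $n$.
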